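# How Many Backward Passes Does It Take? The Cost of Informed Proposals for Deep Energy-Based Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Gibbs-With-Gradients replaces the $D$ likelihood ratios of a locally-informed proposal by one gradient. On an $L$-smooth target it is guaranteed a fraction $e^{-L/2}$ of the informed sampler's efficiency. We determine how far further passes through a neural energy function can improve this trade-off, for algorithms that access the weights through matrix-vector products.

For smooth activations, let $L$ be a layerwise bound on the smoothness. When the depth and the internal gain of the network are bounded, $\tilde O(L^2)$ passes per step give an exactly reversible sampler with nearly the full efficiency of the informed one. Every single-flip sampler with constant efficiency needs $\tilde\Omega(\min\{L^2,D\})$ passes. For ReLU activations no saving is possible in the worst case. We construct networks with three hidden layers of spectral norm at most 1 and output weights of polylogarithmic norm, on which the informed sampler has a constant spectral gap but drawing one sample takes $\Omega(D)$ passes.

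## 1 Introduction

A local sampler works best when it knows which of its moves are promising. On $\{0,1\}^D$, the locally-informed proposals of Zanella (2020) learn this by evaluating the log-probability $f$ at all $D$ neighbors of the current state. Grathwohl et al. (2021) observed that a single gradient estimates all of these values. They proved that the resulting sampler, Gibbs-With-Gradients (GWG), loses at most a factor $e^{L/2}$ when $\nabla f$ is $L$-Lipschitz.

This leaves two extremes: one pass with an exponential loss, or $D$ passes with none. Grathwohl et al. remark, without proof, that neural networks admit no efficient route to the exact differences. But automatic differentiation offers much more than gradients. We can take Hessian-vector products, substitute smoother activations, or inject arbitrary signals into hidden layers. How many such passes does an informed proposal cost?

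We study this question in a model that allows all of these operations, and find that the answer depends on the activation function.

| Networks | Passes per step for constant efficiency |
|---|---|
| Smooth activations, bounded depth and gain, polynomial size, layerwise smoothness $L$ (single-flip samplers) | $\tilde\Theta(\min\{L^2,D\})$ |
| ReLU, three hidden layers of norm at most 1, polylogarithmic output norm (all reversible samplers) | $\Theta(D)$ |

For smooth networks, the exponential loss can thus be exchanged for a quadratic cost, and the exponent 2 is optimal. For ReLU networks, evaluating every neighbor is optimal up to a constant, even under norm bounds that make the smooth case polylogarithmic.

Both lower bounds are unconditional and allow adaptive, randomized algorithms. They count passes, so they do not constrain an algorithm that reads the weights entry by entry.

## 2 Background

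We sample from $p(x)\propto e^{f(x)}$ on $\{0,1\}^D$. We write $|x|$ for the number of ones in $x$, $x^i$ for $x$ with bit $i$ flipped, and $\|\cdot\|$ for the Euclidean or operator norm. A tilde over $O$, $\Omega$ or $\Theta$ hides powers of logarithms of the problem parameters.

### 2.1 Locally-Informed Proposals

Let $\Delta_i(x)=f(x^i)-f(x)$ and $Z(x)=\sum_i e^{\Delta_i(x)/2}$. The informed proposal is $q(x^i|x)=e^{\Delta_i(x)/2}/Z(x)$. Its Metropolis-Hastings kernel is
$$Q(x,x^i)=\frac{e^{\Delta_i(x)/2}}{\max\{Z(x),Z(x^i)\}}.\tag{1}$$

We call a $p$-reversible kernel $P$ **$c$-efficient** if $I-P\succeq c(I-Q)$ on $L^2(p)$. This holds whenever $P(x,x')\ge cQ(x,x')$ for all $x'\ne x$. It implies

- (a) $\operatorname{var}_p(h,P)\le \frac1c\operatorname{var}_p(h,Q)+\frac{1-c}{c}\operatorname{var}_p(h)$ for all $h$,
- (b) $\operatorname{Gap}(P)\ge c\operatorname{Gap}(Q)$,

where $\operatorname{var}_p(h,P)$ is the asymptotic variance and $\operatorname{Gap}=1-\lambda_2$.

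In fact $c$-efficiency is equivalent to (a). For centered $h$ we have $\operatorname{var}_p(h,P)+\operatorname{var}_p(h)=2\langle h,(I-P)^{-1}h\rangle_p$, and inversion reverses the operator order. In these terms, Theorem 1 of Grathwohl et al. says that GWG is $e^{-L/2}$-efficient.

### 2.2 Networks and Passes

A network with $N$ hidden units in $d$ layers computes
$$a=Ux+Wh+b,\qquad h_j=\sigma_j(a_j),\qquad f(x)=v^Tx+w^Th.$$
Here $W$ is strictly block lower triangular, so skip connections are allowed. The weight matrix $A=[U\;\;W]$ has one block for each connected pair of layers, counting the input as a layer.

In one **pass**, an algorithm may multiply each block of $A$, or its transpose, by one vector of its choice. It may compute freely between products, and it knows $b,v,w$ and the activations. A function value, a gradient, a Hessian-vector product, and the gradient of a surrogate network with the same weights each cost $O(1)$ passes.

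A **$k$-pass sampler** is a randomized algorithm that maps the current state to the next in at most $k$ passes. Its kernel must be $p$-reversible on every network under consideration. It is **single-flip** if each step changes at most one bit. GWG uses $O(1)$ passes, and $Q$ can be run with $O(D)$.

We call a network **$(\kappa,L)$-smooth**, for known $\kappa,L\ge1$, if three conditions hold.

1. Every activation satisfies $|\sigma'|,|\sigma''|,|\sigma'''|\le1$. Examples are the identity, softplus, and Swish or tanh divided by 2.
2. The gain is at most $\kappa$. That is, $\|(I-W\Lambda)^{-1}A\|\le\kappa$ for all diagonal $\Lambda$ with entries in $[-1,1]$.
3. The backpropagated vector $g(x)=\partial f/\partial h$ satisfies $\kappa^2\|g(x)\|_\infty\le L$ for all $x\in\mathbb R^D$.

The next section shows that such an $f$ is $L$-smooth. This layerwise bound can exceed the true smoothness constant.

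## 3 What the Gradient Leaves Out

Fix a state $x$ with pre-activations $a$, and define
$$\Lambda=\operatorname{diag}\sigma'(a),\qquad J=(I-W\Lambda)^{-1}A,\qquad r_j(t)=\sigma_j(a_j+t)-\sigma_j(a_j)-\sigma_j'(a_j)t.$$
One backward pass multiplies any vector by $J^T$.

Suppose the input moves by $u$, and let $\delta$ be the change in $a$. Then $h$ changes by $\Lambda\delta+r(\delta)$, so $\delta=Uu+W\Lambda\delta+Wr(\delta)$. We solve for $\delta$ and use $g^T=w^T+w^T\Lambda(I-W\Lambda)^{-1}W$ to obtain the exact identities
$$\delta=J\begin{pmatrix}u\\ r(\delta)\end{pmatrix},\qquad f(x+u)-f(x)=\nabla f(x)^Tu+g^Tr(\delta).\tag{2}$$

Let $\Gamma=\operatorname{diag}(g_j\sigma_j''(a_j))$. Expanding (2) to second order gives $\nabla^2f=J_x^T\Gamma J_x$, where $J_x$ consists of the first $D$ columns of $J$. Hence $f$ is $L$-smooth.

GWG drops the term $g^Tr(\delta)$, but this term has structure we can use. A flip has $\|\delta\|\le\kappa$, so only a few units move by much, and a heavy-hitters sketch can find them. The other units contribute approximately a quadratic form, which random projections can estimate. Both sketches are linear, so we can backpropagate them once and reuse them for all $D$ flips.

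## 4 Sketching the Remainder

We use a standard sketch, whose proof we recall in Appendix A.1.

**Lemma 1.** Let $0<\tau\le R$ and $0<\beta<1$. There is a random matrix $S$ with $(R/\tau)^2\operatorname{polylog}(N/\beta)$ rows, and a decoder running in $\tilde O(R^2/\tau^2)$ time, with the following property. For each fixed $y$ of dimension at most $N$ with $\|y\|\le R$, with probability at least $1-\beta$ the decoder maps $Sy$ to a vector $\hat y$ such that
$$\hat y_j\text{ lies between }0\text{ and }y_j,\qquad|\hat y_j-y_j|\le\tau\qquad\text{for all }j.\tag{3}$$
The output always has $\tilde O(R^2/\tau^2)$ nonzero entries.

Let $J_l$ denote the rows of $J$ in layer $l$, and put $\tilde r_j(t)=r_j(t)-\sigma_j''(a_j)t^2/2$.

> **Algorithm 1: Sketched local differences**
>
> **Input:** state $x$, accuracy $\varepsilon$.
>
> 1. Set $R=2\kappa$, $\tau=\varepsilon/(16\kappa L)$ and $\beta=\varepsilon/(D(d+1))$.
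> 2. Draw independent sketches $S_1,\dots,S_d$ from Lemma 1, and $m=O(L^2\varepsilon^{-2}\log(1/\beta))$ standard Gaussian vectors $\xi_t\in\mathbb R^N$.
> 3. Compute $a$, $g$ and $\nabla f(x)$. By backward passes, compute every row of every $S_lJ_l$, and all the vectors $J^T\xi_t$ and $J^T\Gamma\xi_t$.
> 4. For each $i$, set $u=x^i-x$ and $\hat r=0$. For $l=1,\dots,d$, decode $\hat y_l$ from $(S_lJ_l)\binom{u}{\hat r}$, then set $\hat r_j=r_j(\hat y_j)$ for the units $j$ of layer $l$. With $z=\binom{u}{\hat r}$, return
> $$\hat\Delta_i=\nabla f(x)^Tu+\frac1{2m}\sum_{t=1}^m\big(z^TJ^T\xi_t\big)\big(z^TJ^T\Gamma\xi_t\big)+g^T\tilde r(\hat y).$$

Step 4 manipulates only sparse vectors and makes no passes.

To take one sampling step, we run Algorithm 1 at $x$ and propose $x^i$ with probability proportional to $e^{\hat\Delta_i/2}$. We then run it at $x^i$ with the same random draws to obtain the reverse proposal probability. Finally we apply the Metropolis-Hastings test with the exact $f$.

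### 4.1 Analyzing the Sketch

**Theorem 1.** Let $0<\varepsilon<1/3$. On a $(\kappa,L)$-smooth network of depth $d$, Algorithm 1 uses
$$\tilde O\!\left(d\,\kappa^4L^2/\varepsilon^2\right)$$
passes and $(D+N)\operatorname{poly}(d,\kappa,L,1/\varepsilon,\log(DN))$ further operations. Moreover:

- (a) At every $x$, with probability at least $1-\varepsilon$, we have $\max_i|\hat\Delta_i-\Delta_i(x)|\le\varepsilon$.
- (b) The resulting single-flip sampler is exactly $p$-reversible and $(1-3\varepsilon)$-efficient.

The proof is in Appendix A.

**An example.** Take a network of constant depth and polynomial size whose activations satisfy condition 1. Suppose that $\|A\|\le1$ and $\|w\|\le\operatorname{polylog}D$. The series $(I-W\Lambda)^{-1}=\sum_{l<d}(W\Lambda)^l$ shows that we may take $\kappa=d$, and that $\|g\|\le d\|w\|$. So $L=\operatorname{polylog}D$, and polylogarithmically many passes give a $0.99$-efficient sampler. By comparison, the guarantee $e^{-L/2}$ falls below $1/D$ once $L>2\log D$.

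## 5 Lower Bounds

Throughout this section $D$ is larger than an absolute constant.

### 5.1 The Quadratic Cost Is Necessary

**Theorem 2.** Let $1200\log D\le L\le\sqrt D/\log D$. Suppose a $k$-pass single-flip sampler is $c$-efficient on all $(1,L)$-smooth networks with one hidden layer of $2D$ softplus units. Then
$$c\le\frac{800\sqrt k\,\log D}{L}+\frac5D.$$

The proof is in Appendix C. For larger $L$, the theorem can be applied with $\sqrt D/\log D$ in place of $L$. Together with Theorem 1 and the direct implementation of $Q$, it gives the rate $\tilde\Theta(\min\{L^2,D\})$ for networks of bounded depth, bounded gain and polynomial size.

### 5.2 ReLU Networks Admit No Shortcut

We now keep the norm bounds of the example above and change the activation.

**Theorem 3.** Let $M=4\log D$. There is a random ReLU network with three hidden layers, $D\operatorname{polylog}D$ units, $\|A\|\le1$ and $\|w\|\le\operatorname{polylog}D$, which on $\{0,1\}^D$ computes
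$$f(x)=-M|x|+M\,\mathbf 1(x=e_*)\tag{4}$$
for a uniformly random basis vector $e_*$. Every realization has $\operatorname{Gap}(Q)\ge1/13$ and $p(e_*)=\frac12-o(1)$. However:

- (a) Any algorithm making at most $k$ passes outputs $e_*$ with probability at most $32(k+1)/D$.
- (b) Any $k$-pass sampler $P$, with moves of any size, has $\mathbb E\operatorname{Gap}(P)\le65(k+1)/D$.

The proof is in Appendix D. By (a), sampling to total variation error $1/4$ takes $\Omega(D)$ passes, even for algorithms that are not Markov chains. By (b), no $k$-pass sampler can guarantee an efficiency above $O((k+1)/D)$.

The target (4) is simple. The difficulty is to realize it with small weights that reveal nothing about $e_*$, even to an algorithm that probes each layer separately. We store a Gaussian vector for each input bit, and bias the special vector so that many of its quadratic forms tend to lie near multiples of $2\pi$.

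This bias is almost invisible to $D/32$ linear measurements. A ReLU network can nevertheless detect it, because ReLU stays nonlinear at scale $D^{-1/2}$. A smooth activation is nearly linear at that scale, which is what Algorithm 1 exploits.

## 6 Relationship to Earlier Work

**Discrete samplers.** Rhodes and Gutmann (2022) add a fixed second-order term to gradient-based proposals, and Xiang et al. (2023) work with finite differences directly. Pozza and Zanella (2024) show that $K$ proposals improve on the corresponding single-proposal chain by at most a factor $K$. Their bound takes the proposal distribution as given, whereas we bound the cost of finding a good one.

**Sketched derivatives.** The quadratic term in Algorithm 1 is the curvature propagation estimator of Martens et al. (2012). On its own, it estimates a second-order expansion, whose error over a full flip does not vanish with more passes. Lemma 1 combines CountSketch (Charikar et al., 2002) with bit tests (Cormode and Muthukrishnan, 2005). Pagh (2013) used such sketches to find the large entries of a matrix product.

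The closest work to Theorem 1 is that of Gunn (2026) and Liaw et al. (2026). They sketch arithmetic circuits through high-order derivatives along complex directions, and Gunn's guarantee assumes a stability condition on those derivatives. Theorem 1 needs only three derivatives of the activation and layerwise norm bounds. Its new step is to feed the recovered nonlinear remainders into the sketches of later layers.

**Lower bounds.** Martens et al. (2012) show that bounded-depth circuits for the exact Hessian diagonal have superlinear size. Their result does not cover approximation or sampling. The matrix-vector model is studied by Sun et al. (2019) and Braverman et al. (2020), and our Lemma 2 is the usual Gaussian conditioning argument (Bolthausen, 2014).

The closest result to Theorem 2 is the lower bound of Amsel et al. (2024) for estimating the diagonal of a Wishart matrix. We need a bound for locating one planted entry, which we prove directly. The distribution in Theorem 3 is a classical Riesz product. The idea of hiding a periodic bias in a Gaussian comes from continuous LWE (Bruna et al., 2021). There the phases are linear and secret, while ours are quadratic and public.

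## 7 Future Directions and Conclusion

Within the matrix-vector model, the trade-off behind GWG improves from exponential to quadratic for smooth networks of bounded depth and gain. For ReLU networks, the worst-case cost remains that of evaluating every neighbor.

Several questions remain. We have not optimized the dependence on $\kappa$, which can grow exponentially with depth in unnormalized networks, and we have not tested Algorithm 1 empirically. Theorem 2 leaves open whether larger moves can beat $L^2$. A running-time analogue of Theorem 3, for algorithms that read the weights, would need different methods.

## References

- Amsel, N., Chen, T., Duman Keles, F., Halikias, D., Musco, C., and Musco, C. Fixed-sparsity matrix approximation from matrix-vector products. arXiv:2402.09379, 2024.
- Bolthausen, E. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.
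- Braverman, M., Hazan, E., Simchowitz, M., and Woodworth, B. The gradient complexity of linear regression. *COLT*, 2020.
- Bruna, J., Regev, O., Song, M. J., and Tang, Y. Continuous LWE. *STOC*, 2021.
- Charikar, M., Chen, K., and Farach-Colton, M. Finding frequent items in data streams. *ICALP*, 2002.
- Cormode, G. and Muthukrishnan, S. What's hot and what's not: tracking most frequent items dynamically. *ACM TODS*, 2005.
- Grathwohl, W., Swersky, K., Hashemi, M., Duvenaud, D., and Maddison, C. J. Oops I took a gradient: scalable sampling for discrete distributions. *ICML*, 2021.
- Gunn, S. How to sketch a learning algorithm. arXiv:2604.07328, 2026.
- Liaw, C., Mehta, A., Velegkas, G., and Zhou, F. Sketching language models for context attribution. arXiv:2611.17313, 2026.
- Martens, J., Sutskever, I., and Swersky, K. Estimating the Hessian by back-propagating curvature. *ICML*, 2012.
- Pagh, R. Compressed matrix multiplication. *ACM TOCT*, 2013.
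- Pozza, F. and Zanella, G. On the fundamental limitations of multiproposal Markov chain Monte Carlo algorithms. arXiv:2410.23174, 2024.
- Rhodes, B. and Gutmann, M. Enhanced gradient-based MCMC in discrete spaces. arXiv:2208.00040, 2022.
- Sun, X., Woodruff, D. P., Yang, G., and Zhang, J. Querying a matrix through matrix-vector products. arXiv:1906.05736, 2019.
- Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Xiang, Y., Zhu, D., Lei, B., Xu, D., and Zhang, R. Efficient informed proposals for discrete distributions via Newton's series approximation. arXiv:2302.13929, 2023.
- Zanella, G. Informed proposals for local MCMC in discrete spaces. *JASA*, 2020.

## A Proof of Theorem 1

### A.1 Proof of Lemma 1

Write indices with $t=\lceil\log_2N\rceil$ bits. In one repetition, give each index an independent random sign and hash it independently to one of $B=\lceil64(t+1)R^2/\tau^2\rceil$ buckets. Each bucket stores the signed sum of its entries. For each bit position, it also stores the signed sum of those entries whose index has that bit set.

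Fix $j$. The other indices contribute to each of the $t+1$ counters in $j$'s bucket with second moment at most $R^2/B$. By Chebyshev's inequality, all these contributions are at most $\tau/4$ in magnitude with probability at least $3/4$. Call the repetition good for $j$ in that case. With $O(\log(2N/\beta))$ repetitions, every $j$ has a majority of good repetitions with probability at least $1-\beta$.

The decoder reads one candidate index from each bucket by comparing the magnitudes of the bit counters with $\tau/2$. If $|y_j|>\tau$, every good repetition produces $j$. For each candidate $j$, the median of its sign-corrected bucket totals is within $\tau/4$ of $y_j$. Soft-threshold this median by $\tau/4$, and set all non-candidates to zero. The result satisfies (3). ∎

### A.2 Stability Across Layers

Fix a flip $u$. Since $|\sigma'|\le1$, we have $\delta=Uu+W\Lambda'\delta$, where $\Lambda'$ is a diagonal matrix of secant slopes in $[-1,1]$. Hence $\|\delta\|\le\kappa$.

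Let $y=J\binom u{\hat r}$, with the final value of $\hat r$. The rows $J_l$ involve only the input and the layers before $l$. So $y_l$ is the vector sketched at stage $l$, and it is independent of $S_l$. With probability at least $1-d\beta$, therefore, (3) holds at every stage at which $\|y_l\|\le2\kappa$. We work on this event.

Put $e=\hat r-r(y)$. Then
$$y=Uu+W\big(\sigma(a+y)-\sigma(a)\big)+We,$$
and $\delta$ satisfies the same equation with $e=0$. Subtracting gives
$$y-\delta=(I-W\Lambda'')^{-1}We$$
for another matrix of secant slopes $\Lambda''$. The matrix multiplying $e$ is strictly block lower triangular and has norm at most $\kappa$.

We show by induction that $\|y_{\le l}\|\le2\kappa$. If $\|y_{<l}\|\le2\kappa$, then (3) holds in the layers before $l$. Since $|r_j'(t)|\le|t|$, it follows that $|e_j|\le\tau|y_j|$ in those layers. Thus
$$\|(y-\delta)_{\le l}\|\le\kappa\tau\|y_{<l}\|\le2\kappa^2\tau\le\kappa,$$
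which completes the induction. So (3) holds in all layers, $\|y\|\le2\kappa$, and $\|y-\delta\|\le2\kappa^2\tau$.

### A.3 Error Bounds

By (2), we must estimate $g^Tr(\delta)$. Replacing $\delta$ by $y$ costs
$$|g^Tr(\delta)-g^Tr(y)|\le\|g\|_\infty\|y-\delta\|\,(\|y\|+\|\delta\|)\le6\kappa L\tau.$$

Next, $g^Tr(y)=\frac12y^T\Gamma y+g^T\tilde r(y)$. Since $|\tilde r_j'(t)|\le t^2/2$, property (3) gives
$$|g^T\tilde r(y)-g^T\tilde r(\hat y)|\le\tfrac12\|g\|_\infty\tau\|y\|^2\le2L\tau.$$
These two errors total at most $8\kappa L\tau=\varepsilon/2$.

Finally, $y$ is independent of the $\xi_t$. Given $y$, the summands $(\xi_t^Ty)(\xi_t^T\Gamma y)$ are independent, with mean $y^T\Gamma y$ and sub-exponential norm $O(\|y\|\|\Gamma y\|)=O(L)$. By Bernstein's inequality, their average is within $\varepsilon$ of its mean with probability at least $1-\beta$. This contributes at most $\varepsilon/2$ to the error.

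A union bound over the $D$ flips proves (a).

### A.4 Conclusions

We have $R/\tau=32\kappa^2L/\varepsilon$, and each sketch row costs one pass. This gives the number of passes. The vector $z$ has $\tilde O(dR^2/\tau^2)$ nonzero entries, which gives the bound on the remaining work.

For each fixed value of the random draws, the sampler is an ordinary Metropolis-Hastings kernel. Its average $P$ over the draws is therefore reversible.

Fix neighbors $x,x'$. With probability at least $1-2\varepsilon$, the estimates are accurate at both states. The proposal $\hat q$ then satisfies $\hat q\ge e^{-\varepsilon}q$ at both. Hence
$$p(x)P(x,x')=\mathbb E\min\{p(x)\hat q(x'|x),\,p(x')\hat q(x|x')\}\ge(1-2\varepsilon)e^{-\varepsilon}\,p(x)Q(x,x').$$
Since $(1-2\varepsilon)e^{-\varepsilon}\ge1-3\varepsilon$, this proves (b). ∎

## B Preliminaries for the Lower Bounds

In both constructions, the only unknown is a $D\times D$ matrix $X$, with columns $X_i$. It enters only the first layer, and each pass can be simulated by one product with $X$ or $X^T$. We run the algorithm on arbitrary $X$, stopping it after $k$ passes.

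The transcript $\mathcal T$ consists of the algorithm's randomness, queries and answers. Let $\mathcal R$ and $\mathcal S$ be the spans of the vectors it multiplies by $X$ and by $X^T$, respectively. Let $\rho_i$ be the squared norm of the projection of $e_i$ onto $\mathcal R$. Then
$$\sum_i\rho_i=\dim\mathcal R,\qquad\dim\mathcal R+\dim\mathcal S\le k.\tag{5}$$

Let $\mathbb P_0$ be the law under which $X$ has independent standard Gaussian entries.

**Lemma 2.** Under $\mathbb P_0$, given $\mathcal T$, the column $X_i$ is Gaussian with covariance $C_i=(1-\rho_i)\Pi_{\mathcal S^\perp}$, where $\Pi$ denotes orthogonal projection.

*Proof.* We claim that after each query, $X$ is conditionally a known matrix plus $\Pi_{\mathcal S^\perp}X'\Pi_{\mathcal R^\perp}$, with $X'$ standard Gaussian. Given the past, the next query is fixed. In suitable orthonormal bases, it reveals at most one row or column of this Gaussian block, and the other entries are independent of it. The claim follows by induction. Multiplying by $e_i$ gives the lemma. ∎

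Suppose $\mathbb P_i$ has density $\Psi(X_i)$ with respect to $\mathbb P_0$. Then the likelihood ratio of the transcripts is $\mathbb E_0[\Psi(X_i)\mid\mathcal T]$.

We also use two standard facts (Vershynin, 2018).

- An $n_1\times n_2$ standard Gaussian matrix has norm at most $\sqrt{n_1}+\sqrt{n_2}+t$ with probability at least $1-2e^{-t^2/2}$.
- A matrix of independent random signs has norm $O(\sqrt{n_1}+\sqrt{n_2})$ with probability at least $1/2$.

## C Proof of Theorem 2

### C.1 The Network

Put $M=4\log D$ and $\gamma=100M/L\le1/3$. Under $\mathbb P_i$, column $i$ of $X$ is $N(0,(1+\gamma)I)$ and the others are standard Gaussian. Take softplus units with zero bias and
$$U=\frac1{5\sqrt D}\begin{pmatrix}X\\-X\end{pmatrix},\qquad w=L\mathbf 1,\qquad v=-\Big(\frac L{100}+M\Big)\mathbf 1.$$

With $\mathbb P_i$-probability $1-o(1)$, the following all hold:

- $\|X\|\le3.5\sqrt D$;
- every entry of $X$ is $O(\sqrt{\log D})$;
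- $\|Xx\|^2/D=|x|+\gamma x_i+O(\sqrt{\log D/D})$ for all $x$ with $|x|\le2$.

We choose $i$ uniformly and condition on this event. Then $\|U\|\le1$ and $g=w$, so the network is $(1,L)$-smooth.

We have $\operatorname{softplus}(t)+\operatorname{softplus}(-t)=2\log2+t^2/4+O(t^4)$. Since $L\le\sqrt D/\log D$, it follows that uniformly over $|x|\le2$,
$$f(x)-f(0)=-M|x|+Mx_i+o(1).$$
Thus $Z(0)$ and $Z(e_i)$ are $1+o(1)$, and (1) gives $Q(0,e_i)\ge1/2$.

Test $c$-efficiency on the indicator of the state $0$. This shows that $P$ leaves $0$ with probability at least $c/2$. For $j\ne i$, reversibility gives $P(0,e_j)\le p(e_j)/p(0)\le2D^{-4}$. As $P$ is single-flip,
$$P(0,e_i)\ge c/2-2D^{-3}.\tag{6}$$

### C.2 The Information Bound

Let $\beta=\gamma/(1+\gamma)$. The density of $\mathbb P_i$ is $\Psi(X_i)$, where $\Psi(z)=(1-\beta)^{D/2}e^{\beta\|z\|^2/2}$.

Let $\mu_i=\mathbb E_0[X_i\mid\mathcal T]$. By Lemma 2 and a Gaussian integral,
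$$\mathbb E_0[\Psi(X_i)\mid\mathcal T]=\det\big(I+\gamma(I-C_i)\big)^{-1/2}\exp\Big(\tfrac\beta2\mu_i^T(I-\beta C_i)^{-1}\mu_i\Big).$$
Therefore
$$-2\log\mathbb E_0[\Psi(X_i)\mid\mathcal T]\le\gamma\operatorname{tr}(I-C_i)-\beta\|\mu_i\|^2.$$

Since $\mathbb E_0\|X_i\|^2=D$, we have $\mathbb E_0\|\mu_i\|^2=\mathbb E_0\operatorname{tr}(I-C_i)$. Also $\gamma-\beta\le\gamma^2$ and $\operatorname{tr}(I-C_i)\le\dim\mathcal S+D\rho_i$. By (5), the laws of the transcripts satisfy
$$\frac1D\sum_i\operatorname{KL}\big(\mathbb P_0^{\mathcal T}\,\big\|\,\mathbb P_i^{\mathcal T}\big)\le\frac{\gamma^2k}2.$$

By Pinsker's and Jensen's inequalities, one step from $0$ reaches $e_i$ with probability at most $1/D+\gamma\sqrt k/2$, on average over $i$. The conditioning in C.1 at most doubles this. Comparing with (6) gives $c\le2\gamma\sqrt k+5/D$, as claimed. ∎

## D Proof of Theorem 3

### D.1 Definitions

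Let $\omega^2=1024\log D$ and $m=\lfloor D/\omega^2\rfloor$. Fix a matrix $V\in\{\pm D^{-1/2}\}^{m\times D}$ with two properties.

- **(V1)** $\|V\|\le C_0$, an absolute constant.
- **(V2)** For each $n\in\{-2,\dots,2\}^m$ with $r\ge1$ nonzero entries, at least $D/8$ entries of $V^Tn$ have magnitude at least $\frac12\sqrt{r/D}$.

Random signs give such a matrix. Each entry of $\sqrt D\,V^Tn$ has second moment $\|n\|^2\ge r$ and fourth moment at most $3\|n\|^4$. By the Paley–Zygmund inequality, it is large enough with probability at least $3/16$. By Hoeffding's inequality, (V2) then fails with probability at most $5^me^{-D/128}=o(1)$.

For $z\in\mathbb R^D$, define
$$\theta_t(z)=\omega\sum_jV_{tj}z_j^2,\qquad\Phi(z)=\prod_{t=1}^m\big(1+\cos\theta_t(z)\big),\qquad T(z)=\frac1m\sum_{t=1}^m\cos\theta_t(z).$$
Let $\mathbb P_i$ have density proportional to $\Phi(X_i)$ with respect to $\mathbb P_0$.

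### D.2 The Phases Stay Uniform

Call a real trigonometric polynomial $F$ **admissible** if it has degree at most 2, its constant term is 1, and its other Fourier coefficients have total modulus at most 1.

**Lemma 3.** Let $z$ be Gaussian with any mean and with covariance $s\Pi$, where $s\ge1/2$ and $\Pi$ is an orthogonal projection of corank at most $D/32$. For every admissible $F$,
$$\Big|\,\mathbb E\prod_{t=1}^mF(\theta_t(z))-1\Big|\le\frac1D.$$

*Proof.* Fix $n\in\{-2,\dots,2\}^m$ with $r\ge1$ nonzero entries. Then $n^T\theta(z)=z^TBz$, where $B=\operatorname{diag}(\omega V^Tn)$.

The matrix $B-\Pi B\Pi$ has rank at most $D/16$. By (V2) and Weyl's inequality for singular values, $s\Pi B\Pi$ has at least $D/16$ eigenvalues of magnitude at least $\frac\omega4\sqrt{r/D}$.

Let $\lambda_j$ be the eigenvalues of $s\Pi B\Pi$. After diagonalizing, $z^TBz$ has the law of a constant plus $\sum_j(\lambda_j\zeta_j^2+b_j\zeta_j)$, with real $b_j$ and independent standard Gaussians $\zeta_j$. For all real $\lambda$ and $b$,
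$$\big|\mathbb Ee^{\mathrm i(\lambda\zeta^2+b\zeta)}\big|=(1+4\lambda^2)^{-1/4}\,e^{-b^2/(2+8\lambda^2)}\le(1+4\lambda^2)^{-1/4}.$$
Since $\omega^2r\le D$, we obtain
$$\big|\mathbb Ee^{\mathrm in^T\theta(z)}\big|\le\Big(1+\frac{\omega^2r}{4D}\Big)^{-D/64}\le e^{-\omega^2r/512}=D^{-2r}.$$

Now expand the product in its Fourier series. The nonconstant terms contribute at most $(1+D^{-2})^m-1\le1/D$. ∎

The bound is uniform in the mean and in $\Pi$, so it will apply after adaptive queries. It also shows that $\mathbb E_0\Phi(X_i)$ lies within $1/D$ of 1.

### D.3 The Planted Column Is Different

Let $K=3\sqrt{\log D}$.

**Lemma 4.** With $\mathbb P_i$-probability $1-o(1)$,
$$T(X_i)\ge\tfrac38,\qquad T(X_j)\le\tfrac18\ \text{ for all } j\ne i,\qquad\max_{j,l}|X_{jl}|\le K,\qquad\|X\|\le3\sqrt D.$$

*Proof.* Let $\alpha=1/16$. For $|t|\le1$ we have $\log(1+\alpha t)\ge\alpha t-\alpha^2$.

For a standard Gaussian column, Lemma 3 gives $\mathbb E\prod_t(1+\alpha\cos\theta_t)\le2$. By Markov's inequality,
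$$\mathbb P(T\ge\tfrac18)\le2e^{-\alpha m/8+\alpha^2m}=2e^{-m/256}.$$

For the planted column, note that
$$(1+\cos\theta)(1-\alpha\cos\theta)=\big(1-\tfrac\alpha2\big)+(1-\alpha)\cos\theta-\tfrac\alpha2\cos2\theta.$$
This is $1-\alpha/2$ times an admissible polynomial. So $\mathbb E_i\prod_t(1-\alpha\cos\theta_t(X_i))\le2e^{-\alpha m/2}$, and
$$\mathbb P_i\big(T(X_i)\le\tfrac38\big)\le2e^{-\alpha m/2+3\alpha m/8+\alpha^2m}=2e^{-m/256}.$$
A union bound over the columns gives the first two claims.

Next apply Lemma 3 conditionally on one coordinate of a Gaussian column. This shows that each entry of the planted column has at most twice the standard Gaussian density. A union bound gives the third claim.

Finally, $d\mathbb P_i/d\mathbb P_0\le2^{m+1}$. So the last claim fails with probability at most $2^{m+2}e^{-D/2}=o(1)$. ∎

Our random network is obtained by choosing $*$ uniformly and drawing $X$ from $\mathbb P_*$, conditioned on the event of Lemma 4.

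### D.4 Building the Network

**Approximating $T$.** We use two piecewise linear interpolants, each constant outside its interval.

- The function $\phi$ approximates $t^2$ on $[-K,K]$ to within $1/(64C_0\omega^2)$.
- The function $\psi$ approximates $\cos t$ on $[-K',K']$ to within $1/64$, where $K'=24C_0\omega^2K^2$. It is 1-Lipschitz and bounded by 1.

Each is a constant plus a combination of polylogarithmically many hinges $(t-t_q)_+$, with polylogarithmic coefficients. Define
$$\hat\theta(z)=\omega V\phi(z),\qquad\hat T(z)=\frac1m\sum_t\psi(\hat\theta_t(z)).$$

Suppose $\|z\|_\infty\le K$. By (V1) and $\sqrt{D/m}\le2\omega$,
$$\frac{\|\hat\theta-\theta\|}{\sqrt m}\le\frac1{32},\qquad\frac{\|\theta\|}{\sqrt m}\le\frac{K'}{12}.$$
So at most a $1/144$ fraction of the $\theta_t$ lie outside $[-K',K']$. It follows that
$$|\hat T(z)-T(z)|\le\tfrac1{32}+\tfrac1{64}+\tfrac2{144}\le\tfrac1{16}.$$

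**Rejecting inputs that are not basis vectors.** Let $D'$ be a sufficiently large constant multiple of $D$. Fix $H\in\mathbb R^{D'\times D}$ with $\|H\|\le3\sqrt{D'}$ such that
$$\nu(x):=\sqrt{\pi/2}\,\|Hx\|_1/D'\in\big[0.9\|x\|,\,1.1\|x\|\big]\qquad\text{for all }x\in\{0,1\}^D.$$
A Gaussian matrix works. By Gaussian concentration, each $x$ fails with probability $e^{-\Omega(D')}$, and there are only $2^D$ of them.

Set
$$s(x)=8\big(\hat T(Xx)-\tfrac3{16}\big)-50\big(\nu(x)-1.1\big)_+-50\big(0.9-\nu(x)\big)_+.$$
On basis vectors the two penalties vanish. So $s(e_*)\ge1$, and $s(e_j)\le0$ for $j\ne*$. At every other $x$, the first term is at most $6.5$ and the penalties total at least $50(0.9\sqrt2-1.1)>8$. Hence
$$f(x)=-M\mathbf 1^Tx+M\big(s(x)_+-(s(x)-1)_+\big)$$
agrees with (4).

**Norms.** We realize $f$ with the following hidden layers.

1. The units $((Xx)_j-t_q)_+/\sqrt D$, one for each $j$ and each hinge of $\phi$, and the units $(\pm(Hx)_j)_+/\sqrt{D'}$. The weight block stacks polylogarithmically many copies of $X/\sqrt D$ with $\pm H/\sqrt{D'}$.
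2. The units $(\hat\theta_t(Xx)-t'_q)_+/\sqrt D$, one for each $t$ and each hinge of $\psi$, and the two hinges of $\nu$. The weight block consists of polylogarithmically many copies of $\omega V$, scaled by the coefficients of $\phi$, and two rows of norm $\sqrt\pi$.
3. The units $s_+$ and $(s-1)_+$. Each weight row has norm at most $\sqrt{D/m}\,\operatorname{polylog}D$.

All three blocks have norm at most some deterministic $B_0=\operatorname{polylog}D$. Divide each block by $B_0$, divide the biases of layer $l$ by $B_0^l$, and multiply $w$ by $B_0^3$. By homogeneity of ReLU, $f$ is unchanged.

Each layer feeds only the next, so $\|A\|$ is the largest block norm, which is now at most 1. Only the first block depends on $X$, as Appendix B requires.

### D.5 The Informed Sampler Is Fast

We have $p(0)=p(e_*)$ and
$$\sum_{x\notin\{0,e_*\}}\frac{p(x)}{p(0)}\le(1+D^{-4})^D-1\le2D^{-3}.\tag{7}$$
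This gives $p(e_*)=\frac12-o(1)$.

On edges that do not touch $e_*$, the weight $e^{\Delta_i/2}$ is $D^2$ for deleting a one and $D^{-2}$ for adding one. Between $0$ and $e_*$ it is 1 in both directions. From $e_*+e_j$ to $e_*$ it is $D^4$, and in the reverse direction it is $D^{-4}$. So $Z\ge1$ everywhere, and
$$Z(0),\,Z(e_*)\le2,\qquad Z(e_*+e_j)\le2D^4,\qquad Z(x)\le2|x|D^2\ \text{ for all other }x.$$

By (1), from $e_*$ and from $e_*+e_j$ the chain deletes a one with probability at least $1/2$.

From any other $x\ne0$, it reaches each lower neighbor not of the form $e_*+e_j$ with probability at least $1/(2|x|)$. All lower neighbors qualify unless $|x|=3$, in which case at least one does.

Thus from every $x\ne0$, the chain deletes a one with probability at least $1/6$. It adds one with probability at most $1/D$. The function $F(x)=2^{|x|}$ therefore satisfies
$$QF(x)\le\big(1-\tfrac1{12}+\tfrac1D\big)F(x)\le\tfrac{12}{13}F(x)\qquad\text{for }x\ne0.$$

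So the nonnegative matrix obtained from $Q$ by deleting the state $0$ has spectral radius at most $12/13$. Since $Q$ is reversible, Cauchy interlacing gives $\lambda_2(Q)\le12/13$.

### D.6 Conclusions

Part (a) is trivial for $k>D/32$, so assume $k\le D/32$. Let $E_i$ be the event that $\rho_i\le1/2$ and the output is not $e_i$. This event is determined by the transcript. By (5), at most $2k$ indices have $\rho_i>1/2$, so
$$\sum_i\mathbb P_0(E_i)\ge D-2k-1.$$

On $E_i$, Lemmas 2 and 3 give $\mathbb E_0[\Phi(X_i)\mid\mathcal T]\ge1-1/D$. Therefore
$$\mathbb P_i(E_i)\ge\frac{1-1/D}{1+1/D}\,\mathbb P_0(E_i)\ge\Big(1-\frac2D\Big)\mathbb P_0(E_i).$$
Averaging over $i$, the algorithm outputs $e_*$ with probability at most $(2k+3)/D$. Conditioning on the event of Lemma 4 at most doubles this, which proves (a).

For (b), test the spectral gap on the indicator of $0$. Reversibility gives $P(0,x)\le p(x)/p(0)$. Together with $p(0)\le1/2$ and (7), this yields
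$$\operatorname{Gap}(P)\le\frac{1-P(0,0)}{1-p(0)}\le2P(0,e_*)+4D^{-3}.$$
One step from $0$ is an algorithm making at most $k$ passes. By (a), $\mathbb E\operatorname{Gap}(P)\le65(k+1)/D$. ∎
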